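# Nearly optimal sample complexity for approximating sup-norm Lipschitz MPC laws on most initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box approximations of model predictive control (MPC) that are accurate at every state need exponentially many samples in the state dimension $n$. We determine what changes if a volume $\delta$ of the unit cube of initial states may be excluded. Suppose that the MPC returns a plan with $M$ entries, tolerates errors of size $\epsilon$ in each entry, and is $L$-Lipschitz in the infinity norm. With $K=(L/\epsilon)\log(M/\delta)$, we show that $e^{O(K\log K)}\log (2n)$ samples suffice and that $e^{\Omega(\min\{n,K\})}$ are necessary. For fixed $L/\epsilon$, the sample complexity is thus at most logarithmic in $n$ and nearly polynomial in $M/\delta$. The upper bound extends to discontinuous laws with finitely many Lipschitz branches. It counts samples only. For laws that are Lipschitz on the whole cube and fixed $L/\epsilon$, we also give a non-iterative algorithm with quasi-polynomial run time, whose output has a number of terms bounded independently of $n$. With an online feasibility check, both approximations ensure constraint satisfaction and convergence of the nominal closed loop from every feasible initial state outside the excluded volume.

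## I. Introduction

Model predictive control [2] computes each input by solving an optimization problem. When this is too slow, the problem can be solved offline at sampled states and the solutions replaced by an explicit function. If the MPC tolerates input errors up to $\epsilon$, an approximation of that accuracy inherits its guarantees [3].

Tokmak et al. [1] automate this procedure by localized kernel interpolation. They assume that the law lies in a reproducing kernel Hilbert space (RKHS) and bound the error at every state. For the squared-exponential kernel, their sample bound is $\mathcal O((\sqrt n\,\|f\|_k/\epsilon)^n)$. This leaves open whether automatic approximation with closed-loop guarantees can scale to large systems.

We study this question when a small volume $\delta$ of initial states may be rejected. An approximation of the whole input sequence can be checked by one simulation before it is applied. Once a sequence is accepted, its shifted version provides a fallback at all later times [9], [10]. The closed-loop guarantee therefore remains deterministic, and $\delta$ measures only the loss of operating region.

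The difficulty is that all $M$ entries of the sequence must be accurate at once. The error budget for each entry is then a volume $\delta/M$, and $M$ is typically at least of order $n$. The dependence on the failure volume therefore decides whether the curse of dimensionality is avoided.

*Related work.* Deterministic guarantees have been obtained from set membership estimation [4], quasi-interpolation [5], neural networks with Lipschitz bounds [6], and stored trajectories [7]. These results require the samples to cover the state space. The estimation of the RKHS norm needed in [1] is studied in [8]. Statistical validation [3] tests a given approximation, but does not bound the number of samples needed to find one.

Dimension-free approximation is known for *mean* errors. Following Friedgut [11], Austin [12] showed that a function on the cube that is Lipschitz in the infinity norm is close in $L^1$ to a function of boundedly many coordinates; see [13] for a related theorem on graph powers. Kelman et al. [14] showed that a Boolean function of total influence $I$ is approximated, to constant $L^2$ error, by $e^{O(I\log I)}$ Fourier terms. For Euclidean Lipschitz functions, learning at fixed mean accuracy is polynomial in $n$ under suitable input distributions [15], [16]. When mean-error bounds are converted by Markov's inequality, a power of $M/\delta$ appears in the exponent. For $M\ge n$, this brings back the exponential dependence on the dimension.

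*Contribution.* For laws that are $L$-Lipschitz in the infinity norm, we prove the following, with $K=(L/\epsilon)\log(M/\delta)$.

- **(P1)** $e^{O(K\log K)}\log(2n)$ uniformly drawn samples suffice (Theorem 1). Finitely many Lipschitz branches with arbitrary measurable switching sets are also allowed.
- **(P2)** Every black-box algorithm, even an adaptive one, needs $e^{\Omega(\min\{n,K\})}$ samples (Theorem 2).
- **(P3)** For a single branch on the whole cube and fixed $L/\epsilon$, a thresholding algorithm returns a formula with $e^{O(\log^2(M/\delta))}$ terms in quasi-polynomial time (Theorem 3).
- **(P4)** The resulting controllers have nominal closed-loop guarantees outside a volume $\delta$ (Corollary 1). For convex feasible sets of plans, a quasi-polynomial bound needs only robustness and no continuity of the law (Corollary 2).

The main result is (P1). By (P2), its exponent is optimal for $n\ge K$ up to the factor $\log K$, simultaneously in $L/\epsilon$, $M$ and $\delta$. It rests on two tools:

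- **(T1)** a spectral entropy inequality, adapted from [14] to real-valued functions;
- **(T2)** a refinement step that halves the failure volume and keeps the approximation Lipschitz.

The second tool is what replaces $M/\delta$ by $\log(M/\delta)$ in the exponent. We do not obtain a run time or a formula size that matches (P1).

*Outline.* Section II states the problem. Section III proves the sample complexity bounds, and Section IV gives the explicit algorithm. Section V treats the closed loop, and Section VI concludes.

*Notation.* The cube $\mathcal X=[0,1]^n$ carries the uniform measure $\mathrm{vol}$. Expectations and $L^p$ norms refer to uniform measures. Lipschitz constants refer to the infinity norm, so a scalar $L$-Lipschitz function satisfies $\|\nabla f(x)\|_1\le L$ almost everywhere. We write $\mathcal F$ for the set of $1$-Lipschitz functions $\mathcal X\to[-1,1]$. The letter $C$ denotes absolute constants, and logarithms are natural unless marked.

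## II. Problem Setting and Preliminaries

We first state the approximation problem and then collect the facts from Fourier analysis that we use.

### A. Problem setting

Consider a system $x_{t+1}=g(x_t,u_t)$ with $n$ states and $n_{\mathrm u}$ inputs. A *plan* is an input sequence $\mathbf u\in\mathbb R^M$ over a horizon $T$, so $M=Tn_{\mathrm u}$. Let $\mathcal U(x)$ be the set of plans that satisfy the state, input and terminal constraints from $x$.

The initial states of interest are scaled to $\mathcal X$. A robust MPC is feasible on a measurable set $\mathcal X_{\mathrm{feas}}\subseteq\mathcal X$ and returns there a plan $f(x)\in[-1,1]^M$. A *sample* at $x$ returns $f(x)$ or reports infeasibility.

**Assumption 1.** If $x\in\mathcal X_{\mathrm{feas}}$ and $\|\mathbf u-f(x)\|_\infty\le\epsilon$, then $\mathbf u\in\mathcal U(x)$.

**Assumption 2.** The set $\mathcal X_{\mathrm{feas}}$ is a union of $P$ measurable sets, and $f$ is $L$-Lipschitz on each of them, where $L\ge1$.

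Assumption 1 is the purpose of constraint tightening and is used only for the closed loop. In Assumption 2, the numbers $L$ and $P$ are known, but the sets are not.

We seek functions $h_1,\dots,h_P\colon\mathcal X\to\mathbb R^M$ such that

$$
\mathrm{vol}\Big\{x\in\mathcal X_{\mathrm{feas}}:\ \min_{l}\|f(x)-h_l(x)\|_\infty>\epsilon\Big\}\le\delta. \tag{1}
$$

We call the left side the *failure volume*. Throughout, $0<\epsilon\le1/100$, $0<\delta\le1/64$, $0<\beta<1$, and

$$
K:=\frac L\epsilon\log\frac{MP}{\delta}.
$$

**Remark 1 (dimension-free Lipschitz constants).** Suppose that $f(x)$ minimizes a $C^2$ cost $J(x,\mathbf u)$ over a box and that, for all $i$,

$$
\partial^2_{\mathbf u_i\mathbf u_i}J-\sum_{j\ne i}|\partial^2_{\mathbf u_i\mathbf u_j}J|\ge a>0,\qquad \sum_j|\partial^2_{\mathbf u_ix_j}J|\le b.
$$

A projected gradient step of small length $t$ is then a $(1-ta)$-contraction in $\mathbf u$ and is $tb$-Lipschitz in $x$. Its fixed point $f(x)$ is therefore $b/a$-Lipschitz, whatever $n$ and $T$ are. No sparsity of the couplings is needed. For general problems, $L$ may grow with $n$.

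**Remark 2 (comparison with RKHS norms).** Let $n=2k$, and minimize $u^2$ subject to $u\ge x_i+x_{k+i}-1$ for $i\le k$. The minimizer $f$ has $L=2$. On $\{0,1\}^k\times\{0,1\}^k$, it is the set intersection matrix. Every matrix within $1/4$ of this one entrywise has factorization norm $\gamma_2\ge2^{\Omega(\sqrt k)}$ [21], [22].

Now take a continuous shift-invariant kernel on $\mathbb R^n$ that equals $1$ on the diagonal. By Bochner's theorem, a function $h$ in its RKHS is a mixture of exponentials $e^{\mathrm i\omega^\top x}$ with total weight at most its RKHS norm. Each exponential gives a matrix with $\gamma_2=1$. Hence $\sup|f-h|\le1/4$ forces an RKHS norm of $2^{\Omega(\sqrt n)}$, at every length scale.

### B. Preliminaries on Fourier analysis

For $\rho\colon\{-1,1\}^D\to\mathbb R$, let $\hat\rho(S)$ be its Fourier coefficients, indexed by $S\subseteq\{1,\dots,D\}$. Let $\Delta_i\rho(y)=(\rho(y)-\rho(y^{\oplus i}))/2$, where $y^{\oplus i}$ is $y$ with bit $i$ flipped. Then

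$$\sum_S|S|\hat\rho(S)^2=\sum_i\mathbb E(\Delta_i\rho)^2.$$

Put $\varphi(t)=t\log(1/t)$, with $\varphi(0)=0$. We use two standard inequalities [20, Chapter 10]. The logarithmic Sobolev inequality on $\{-1,1\}^D$ states that

$$
\varphi(\mathbb E\rho^2)-\mathbb E\varphi(\rho^2)\le2\sum_S|S|\hat\rho(S)^2. \tag{2}
$$

The hypercontractive inequality states that, on a product of uniform $q$-point spaces, any sum $v$ of functions of at most $d$ coordinates satisfies

$$
\|v\|_{L^4}\le(9q)^{d/4}\|v\|_{L^2}. \tag{3}
$$

**Lemma 1.** Let $\rho\colon\{-1,1\}^D\to[0,1]$ and $k\ge2$. Suppose that $\sum_i\mathbb E|\Delta_i\rho|\le I$ and $\sum_S|S|^2\hat\rho(S)^2\le kI$. Then

$$
\sum_{S\ne\emptyset}\varphi\big(\hat\rho(S)^2\big)\le(4\log_2k+17)\,I.
$$

For Boolean functions, a bound of this type and the use of random partitions are due to Kelman et al. [14]. The Appendix proves the form stated here.

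## III. Sample Complexity

We explain the idea in Section III-A and construct a finite cover of $\mathcal F$ in Section III-B. Sections III-C and III-D give the upper and lower bounds.

### A. Main idea

Suppose that a Lipschitz function $h$ is within $t$ of $f$ outside a volume $\mu$. Move $h$ towards $f$ just enough to make the error at most $t$ everywhere. The correction is Lipschitz and vanishes outside a volume $\mu$, so the integral of its gradient is of order $\mu$.

To halve the failure volume, we must describe this correction up to an error that is also of order $\mu$. By Lemma 1, the cost is governed by the ratio of these two quantities, and $\mu$ cancels. We then choose a *Lipschitz* function that fits the description, which allows the step to be repeated. After $\log_2(1/\delta)$ steps, the failure volume is at most $\delta$.

### B. Construction of the cover

**Lemma 2.** Let $m\ge2$ be an integer and $2^{-m}\le\mu\le1$. Consider all $2$-Lipschitz functions $r\colon\mathcal X\to[-2,2]$ with $\mathrm{vol}\{r\ne0\}\le\mu$. They can be divided into at most $\exp\big(e^{Cm\log m}\log(2n)\big)$ classes such that any $r,r'$ in one class satisfy

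$$
\mathrm{vol}\{|r-r'|>2/m\}\le\mu/2.
$$

*Proof.* Part I passes to functions of bits. Part II approximates these by sparse Fourier sums, and Part III counts the sums.

*Part I.* For each of the $4m$ integers $a\in[-2m,2m-1]$, set

$$\rho_a=\min\{1,\max\{0,mr-a\}\}.$$

Almost everywhere, $\sum_a\|\nabla\rho_a\|_1\le m\|\nabla r\|_1$. Moreover, $\nabla r=0$ almost everywhere on $\{r=0\}$. Hence $\sum_a\mathbb E\|\nabla\rho_a\|_1\le2m\mu$.

Let $b=\lceil\log_2(8m)\rceil$, and let $\bar\rho_a$ be the average of $\rho_a$ over dyadic cubes of side $2^{-b}$. This is a function of $D=nb$ independent uniform bits. Since $\rho_a$ is $2m$-Lipschitz, $|\rho_a-\bar\rho_a|\le1/4$.

Flipping the $j$th bit of $x_i$ moves $x_i$ within a dyadic interval of length $2^{1-j}$. It changes $\rho_a$ by at most the integral of $|\partial_i\rho_a|$ over that interval. Averaging gives $\mathbb E|\Delta_{(i,j)}\bar\rho_a|\le2^{-j}\,\mathbb E|\partial_i\rho_a|$. Therefore,

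$$
I_a:=\sum_{i,j}\mathbb E|\Delta_{(i,j)}\bar\rho_a|\quad\text{satisfies}\quad\sum_aI_a\le2m\mu. \tag{4}
$$

If $|r(x)-r'(x)|>2/m$, some interval $[a,a+1]$ lies between $mr(x)$ and $mr'(x)$. Then $|\rho_a(x)-\rho'_a(x)|=1$, so $|\bar\rho_a(x)-\bar\rho'_a(x)|\ge1/2$. It follows that

$$
\mathrm{vol}\{|r-r'|>2/m\}\le4\sum_a\|\bar\rho_a-\bar\rho'_a\|_{L^2}^2. \tag{5}
$$

*Part II.* We modify the vector $(\bar\rho_a)_a$ three times. Each modification has total squared $L^2$ norm at most $\mu/1000$.

First, put $k=2000m$, and obtain $\sigma_a$ from $\bar\rho_a$ by multiplying the coefficient at $S$ by $e^{-|S|/k}$. Since $(1-e^{-t})^2\le t$ and $|\Delta_i\bar\rho_a|\le1$,

$$
\sum_a\|\bar\rho_a-\sigma_a\|_{L^2}^2\le\sum_aI_a/k\le\mu/1000.
$$

This multiplier is an average over independent bit flips and commutes with each $\Delta_i$. Thus $\sigma_a$ takes values in $[0,1]$ and $\sum_i\mathbb E|\Delta_i\sigma_a|\le I_a$. Since $te^{-2t/k}\le k$, we also have $\sum_S|S|^2\hat\sigma_a(S)^2\le kI_a$. Lemma 1 therefore applies to $\sigma_a$.

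Second, let $\Lambda=k(4\log_2k+17)$, and delete every coefficient with $S\ne\emptyset$ and $\hat\sigma_a(S)^2\le e^{-\Lambda}$. For $t\le e^{-\Lambda}$ we have $t\le\varphi(t)/\Lambda$. By Lemma 1 and (4), the deleted squares sum to at most

$$
(4\log_2k+17)\,\frac{2m\mu}{\Lambda}=\frac{\mu}{1000}.
$$

By Parseval's identity, at most $s=4m(e^\Lambda+1)$ coefficients remain. They satisfy $|S|\le k\Lambda/2$, because $\hat\sigma_a(S)^2\le e^{-2|S|/k}$.

Third, round each remaining coefficient to the nearest multiple of $\sqrt{\mu/(1000s)}$.

*Part III.* Place $r$ and $r'$ in the same class if they yield the same rounded coefficients. The triangle inequality and (5) then give

$$
\mathrm{vol}\{|r-r'|>2/m\}\le4\cdot36\,\mu/1000\le\mu/2.
$$

A class is specified by at most $s$ coefficients. Each has at most $4m(D+1)^{k\Lambda/2}$ possible positions and at most $3+2\sqrt{1000\,s\,2^m}$ possible values. Since $\Lambda\le Cm\log m$, the logarithm of the number of classes is at most $e^{Cm\log m}\log(2n)$. ∎

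**Proposition 1.** Let $0<\eta,\theta\le1/2$, $J=\lceil\log_2(1/\theta)\rceil$ and $m=\lceil2J/\eta\rceil$. There is a finite set $\mathcal N\subset\mathcal F$ with

$$
\log|\mathcal N|\le e^{Cm\log m}\log(2n)
$$

such that every $f\in\mathcal F$ has some $h\in\mathcal N$ with $\mathrm{vol}\{|f-h|>\eta\}\le\theta$.

*Proof.* We construct $\mathcal N_0,\dots,\mathcal N_J\subset\mathcal F$ such that every $f\in\mathcal F$ has some $h\in\mathcal N_j$ with

$$
\mathrm{vol}\{|f-h|>2j/m\}\le2^{-j}. \tag{6}
$$

Take $\mathcal N_0=\{0\}$. For $j<J$ and $h\in\mathcal N_j$, let

$$
\mathcal F_h=\big\{\tilde f\in\mathcal F:\ \mathrm{vol}\{\tilde f\ne h\}\le2^{-j}\big\}.
$$

Apply Lemma 2 with $\mu=2^{-j}\ge2^{-m}$ to the differences $\tilde f-h$. This divides $\mathcal F_h$ into classes. Choose one member of each nonempty class, and let $\mathcal N_{j+1}$ collect these members over all $h\in\mathcal N_j$.

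To verify (6) for $j+1$, take $f\in\mathcal F$ and an $h\in\mathcal N_j$ satisfying (6). With $t=2j/m$, define

$$
\tilde f=\min\big\{f+t,\ \max\{f-t,\ h\}\big\}.
$$

This function is $1$-Lipschitz and lies between $f$ and $h$. It equals $h$ wherever $|f-h|\le t$. Hence $\tilde f\in\mathcal F_h$.

The chosen member of its class is within $2/m$ of $\tilde f$ outside a volume $2^{-j-1}$. Since $|f-\tilde f|\le t$ everywhere, (6) holds for $j+1$.

Finally, set $\mathcal N=\mathcal N_J$. Each of the $J\le m$ steps increases $\log|\mathcal N_j|$ by at most $e^{Cm\log m}\log(2n)$. ∎

### C. Upper bound

Let $\mathcal N$ be the cover for $\eta=\epsilon/L$ and $\theta=\delta/(4MP)$. Let $\mathcal H$ consist of all lists $(h_1,\dots,h_P)$ whose $MP$ components belong to $L\mathcal N$.

**Algorithm 1 (selection from the cover).**

1. Sample the MPC at $N$ independent uniform states in $\mathcal X$.
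2. For each list in $\mathcal H$, count the feasible samples at which all $P$ candidates have error larger than $\epsilon$.
3. Return a list with the smallest count.

**Theorem 1.** Let Assumption 2 hold. For some

$$
N\le e^{CK\log K}\log(2n/\beta),
$$

the output of Algorithm 1 satisfies (1) with probability at least $1-\beta$.

*Proof.* Each component of each branch of $f$ has an $L$-Lipschitz extension to $\mathcal X$, namely $x\mapsto\inf_y\{f_j(y)+L\|x-y\|_\infty\}$, with $y$ ranging over the branch. Clip it to $[-1,1]$ and divide by $L$ to obtain a member of $\mathcal F$. By Proposition 1 and a union bound, some list in $\mathcal H$ has failure volume at most $\delta/4$.

By Chernoff's bounds, the count of this list exceeds $\delta N/2$ with probability at most $e^{-\delta N/12}$. A list with failure volume above $\delta$ has count at most $\delta N/2$ with probability at most $e^{-\delta N/8}$. It therefore suffices to take

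$$
N=\Big\lceil\frac{12}{\delta}\log\frac{|\mathcal H|+1}{\beta}\Big\rceil.
$$

We have $\log|\mathcal H|=MP\log|\mathcal N|$ and $MP/\delta\le e^K$. The integer $m$ in Proposition 1 is at most $CK$. This gives the stated bound. ∎

For fixed $L/\epsilon$ and $\beta$, the bound is

$$
(MP/\delta)^{O(\log\log(MP/\delta))}\log(2n).
$$

Theorem 1 bounds the number of MPC solutions. It makes no claim about the time needed to construct or search $\mathcal H$.

### D. Lower bound

**Theorem 2.** Let $P=1$ and $\mathcal X_{\mathrm{feas}}=\mathcal X$. Consider a possibly adaptive and randomized algorithm that takes at most $N$ samples. Suppose that its expected failure volume is at most $\delta$ for every $L$-Lipschitz $f\colon\mathcal X\to[-1,1]^M$. Then

$$
N\ge\tfrac18\,(5/4)^{\min\{n,\,K/60\}}.
$$

*Proof.* Part I defines a random law, and Part II bounds what the samples reveal about it.

*Part I.* Put $\eta=\epsilon/L\le1/100$ and

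$$
k=\min\Big\{n,\Big\lfloor\frac{1}{5\eta}\log\frac{M}{32\delta}\Big\rfloor\Big\},\qquad p=(1-4\eta)^k,\qquad M'=\min\{M,\lceil1/p\rceil\}.
$$

Since $1-4\eta\ge e^{-5\eta}$, we have $p\ge32\delta/M$, and hence $32\delta\le M'p\le2$. Since $M/\delta\ge64$, we also have $k\ge\min\{n,\lfloor K/30\rfloor\}\ge\min\{n,K/60\}$.

For $j\le M'$ and $i\le k$, draw $c_{ji}$ independently and uniformly from $[1/4,3/4]$. For each $j$, the hyperplanes $x_i=c_{ji}$ cut $\mathcal X$ into $2^k$ boxes, each of volume at most $(3/4)^k$. Give every box an independent uniform sign, and let $s_j(x)$ be the sign at $x$. Define

$$
f_j(x)=s_j(x)\min\Big\{1,\ L\min_{i\le k}|x_i-c_{ji}|\Big\},
$$

and set the remaining components to zero. Each $f_j$ is $L$-Lipschitz on each box and vanishes on the cuts, so it is $L$-Lipschitz on $\mathcal X$.

*Part II.* The set $G_j=\{|f_j|>\epsilon\}$ does not depend on the signs. A fixed $x$ belongs to it with probability at least $p$, independently over $j$. Thus

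$$
\mathbb E\,\mathrm{vol}\Big(\bigcup_jG_j\Big)\ge1-e^{-M'p}\ge M'p/4.
$$

Give the algorithm all the $c_{ji}$ and, with each sample, the sign of the sampled box in each component. The boxes revealed in this way have total volume at most $M'N(3/4)^k$. All other signs remain uniform conditionally on this information. At a point of $G_j$ in an unrevealed box, any prediction has error above $\epsilon$ with probability at least $1/2$.

If $N\le(p/8)(4/3)^k$, the expected failure volume is therefore at least

$$
\tfrac12\big(M'p/4-M'p/8\big)\ge2\delta,
$$

a contradiction. The claim follows from $\frac43(1-4\eta)\ge\frac54$. ∎

With $\beta=\delta$, Theorem 1 gives expected failure volume at most $2\delta$, so the two bounds are directly comparable. Letting $\delta\to0$ in Theorem 2 recovers the familiar exponential cost of uniform approximation.

The lower bound also applies if only feasible plans are required. Any $f$ is the law of a horizon-one MPC with cost $\|u-f(x)\|_2^2$ and constraint $\|u-f(x)\|_\infty\le\epsilon$. For this problem, feasibility and $\epsilon$-accuracy coincide.

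## IV. A Non-Iterative Algorithm with Explicit Output

We now compute a formula for the approximation, at the price of a larger exponent. This section combines the low-degree algorithm [17], Friedgut's argument [11] and coefficient thresholding [18].

### A. Main idea

Averaging $f$ over a small box changes it little at every point. The same averaging damps each Fourier term exponentially in the number of coordinates it involves. Terms with $O(\log(M/\delta))$ coordinates therefore suffice, and the Lipschitz bound limits how many of them matter.

### B. Proposed algorithm

Set

$$
q=\Big\lceil\frac{4L}\epsilon\Big\rceil,\qquad \zeta=\frac{\epsilon^2\delta}{4L^2M},\qquad d=\Big\lceil q^2\log\frac4\zeta\Big\rceil,
$$

$$
\gamma=\frac{(\zeta/4)^2}{(9q)^{d}},\qquad s=(q/\gamma)^d,\qquad\tau=\sqrt{\frac{\zeta}{18s}}.
$$

Divide $[0,1]$ into $q$ equal intervals, and let $[t]$ be the midpoint of the interval containing $t$. Let $e_0=1$ and $e_j(t)=\sqrt2\cos(\pi j[t])$ for $0<j<q$. For $\xi\in\{0,\dots,q-1\}^n$, define

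$$
e_\xi(x)=\prod_ie_{\xi_i}(x_i),\qquad \nu_\xi=\prod_i\cos^2\frac{\pi\xi_i}{2q}.
$$

The $e_\xi$ form an orthonormal basis of the functions that are constant on grid cells. Let $\Xi$ be the set of indices with at most $d$ nonzero entries, so that $|\Xi|\le(nq)^d$.

**Algorithm 2 (averaging and thresholding).**

1. Sample $f$ at $N=\lceil2^{d+1}\tau^{-2}\log(2M(nq)^d/\beta)\rceil$ independent uniform states.
2. For each $j\le M$ and $\xi\in\Xi$, compute the sample mean $\tilde c_{j\xi}$ of $f_je_\xi/L$.
3. Return the function $h$ whose $j$th component is $L\sum_{\xi\in\Xi:\,|\tilde c_{j\xi}|>2\tau}\nu_\xi\,\tilde c_{j\xi}\,e_\xi$.

### C. Approximation error and complexity

**Theorem 3.** Let $f\colon\mathcal X\to[-L,L]^M$ be $L$-Lipschitz. With probability at least $1-\beta$, Algorithm 2 returns an $h$ with

$$\mathrm{vol}\{\|f-h\|_\infty>\epsilon\}\le\delta$$

and with at most $e^{Cd^2\log q}$ terms per component. It uses $N\le e^{Cd^2\log q}\log(2n/\beta)$ samples.

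*Proof.* We treat one component divided by $L$, so that $f\in\mathcal F$. Write $c_\xi=\mathbb E[fe_\xi]$. The three parts bound the effects of averaging, of weak coordinates, and of sampling.

*Part I.* The function $\bar f=\sum_\xi c_\xi e_\xi$ is the cell average of $f$. Let $W$ average over the following random move. Each coordinate independently moves one cell left or right with probability $1/4$ each, and otherwise stays. A move that would leave $[0,1]$ is canceled.

The cosine addition formula gives $We_\xi=\nu_\xi e_\xi$. Moreover, $W\bar f(x)$ is an average of values of $f$ within distance $2/q$ of $x$. Hence

$$
|f-W\bar f|\le\epsilon/(2L)\quad\text{everywhere}. \tag{7}
$$

For $\xi\notin\Xi$, we have $\nu_\xi\le\cos^{2d}(\pi/(2q))\le e^{-2d/q^2}$. Thus $\sum_{\xi\notin\Xi}\nu_\xi^2c_\xi^2\le\zeta/4$.

*Part II.* Let $a_i=\mathbb E|\partial_if|$, so that $\sum_ia_i\le1$. Let $v_i$ be $\bar f$ minus its average over $x_i$. Then $\|v_i\|_{L^1}\le a_i$ and $|v_i|\le1$. By (3) and Hölder's inequality,

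$$
\sum_{\xi\in\Xi,\ \xi_i\ne0}c_\xi^2\le(9q)^{d/2}\|v_i\|_{L^{4/3}}^2\le(9q)^{d/2}a_i^{3/2}.
$$

Summing over all $i$ with $a_i\le\gamma$ gives at most $(9q)^{d/2}\sqrt\gamma=\zeta/4$.

At most $1/\gamma$ coordinates have $a_i>\gamma$. The indices in $\Xi$ supported on these coordinates form a set $\Xi^*$ with

$$|\Xi^*|\le s,\qquad \sum_{\xi\in\Xi\setminus\Xi^*}c_\xi^2\le\zeta/4.$$

*Part III.* For $\xi\in\Xi$, we have $|fe_\xi|\le2^{d/2}$. By Hoeffding's inequality, all sample means of all components are within $\tau$ of their expectations with probability at least $1-\beta$.

On this event, a retained index has $|c_\xi|>\tau$, and a discarded index in $\Xi$ has $|c_\xi|\le3\tau$. At most $\tau^{-2}$ indices are thus retained. The error in each thresholded coefficient is at most $\min\{3\tau,|c_\xi|\}$. Since $0\le\nu_\xi\le1$,

$$
\|W\bar f-h\|_{L^2}^2\le\zeta/4+\zeta/4+9s\tau^2=\zeta.
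$$

By Chebyshev's inequality, $|W\bar f-h|\le\epsilon/(2L)$ outside a volume $\delta/M$. Combine this with (7) and take a union bound over the components. The size bounds follow from $\log(1/\tau)\le Cd^2\log q$. ∎

*Offline computational complexity.* Apart from sampling, Algorithm 2 uses $\mathcal O(dMN(nq)^d)$ arithmetic operations. For fixed $L/\epsilon$, we have $d=\mathcal O(\log(M/\delta))$, so this is quasi-polynomial in $nM/\delta$.

*Online computational complexity.* Each term reads at most $d$ coordinates. For fixed $L/\epsilon$, evaluating $h$ takes $e^{O(\log^2(M/\delta))}$ arithmetic operations, independently of $n$.

## V. Approximate MPC with Closed-Loop Guarantees

We use the usual terminal conditions [2]. The stage cost satisfies $\ell(x,u)\ge\alpha(\|x-x_{\mathrm s}\|)$ for a steady state $x_{\mathrm s}$ and some $\alpha\in\mathcal K_\infty$. A terminal controller $\kappa$ keeps the terminal set invariant and respects the constraints there. The terminal cost $V_{\mathrm f}\ge0$ satisfies

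$$V_{\mathrm f}(g(x,\kappa(x)))+\ell(x,\kappa(x))\le V_{\mathrm f}(x)$$

on that set. Let $J(x,\mathbf u)$ denote the cost of a plan.

The following safeguard is that of Hose et al. [9], which builds on suboptimal MPC [10]. It requires at most $P+1$ simulations of the model per time step.

**Algorithm 3 (online evaluation at time $t$).**

1. If $x_t\in\mathcal X$, take $h_1(x_t),\dots,h_P(x_t)$ as candidates.
2. If $t\ge1$, add the previous plan, shifted by one step and completed with $\kappa$.
3. Among the candidates in $\mathcal U(x_t)$, choose one of least cost, call it $\mathbf u_t$, and apply its first input. If there is none at $t=0$, reject $x_0$.

**Corollary 1.** Let Assumptions 1 and 2 and the terminal conditions hold. From $e^{CK\log K}\log(2n/\beta)$ MPC samples, one obtains formulas $h_1,\dots,h_P$ with the following properties.

(i) For fixed $L/\epsilon$, each component has $e^{O(\log^2(MP/\delta))}$ terms.

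(ii) With probability at least $1-\beta$, the states in $\mathcal X_{\mathrm{feas}}$ rejected by Algorithm 3 have volume at most $\delta$.

(iii) From every accepted state, the nominal closed loop is recursively feasible, satisfies the constraints, and converges to $x_{\mathrm s}$.

If $P=1$ and $\mathcal X_{\mathrm{feas}}=\mathcal X$, Algorithm 2 alone gives (i)–(iii) with probability at least $1-\beta$, with the sample and time bounds of Section IV.

*Proof.* Apply Theorem 1 with $\epsilon/2$ and $\delta/2$. Its $P$ outputs are known functions that are $L$-Lipschitz on all of $\mathcal X$. By Theorem 3 with $\epsilon/2$ and $\delta/(2P)$, each can be replaced by a formula of the size in (i). This needs no further MPC samples. The formulas satisfy (1), so Assumption 1 gives (ii). In the last case of the corollary, (1) and (i) follow directly from Theorem 3.

If $\mathbf u_t\in\mathcal U(x_t)$, the terminal conditions make the shifted plan feasible at $x_{t+1}$, with cost at most $J(x_t,\mathbf u_t)-\ell(x_t,u_t)$. Feasibility and constraint satisfaction follow by induction. Summing over $t$ gives $\sum_t\ell(x_t,u_t)\le J(x_0,\mathbf u_0)$, and hence $x_t\to x_{\mathrm s}$. ∎

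*Convex problems.* For linear dynamics with convex constraints, each $\mathcal U(x)$ is convex. In this case, robustness to state errors can replace the Lipschitz assumption.

**Corollary 2.** Let the terminal conditions hold, let $\mathcal X_{\mathrm{feas}}=\mathcal X$, and let $f$ be measurable. Suppose that each $\mathcal U(x)$ is convex and that, for some $0<r\le1$ and all $x,x'\in\mathcal X$,

$$
\|x-x'\|_\infty\le r\ \text{ and }\ \|\mathbf u-f(x')\|_\infty\le\epsilon\quad\Longrightarrow\quad\mathbf u\in\mathcal U(x).
$$

Run Algorithm 2 with the parameters $L=1$, $q=\lceil2/r\rceil$ and $s=(nq)^d$. Then (ii) and (iii) of Corollary 1 hold. The sample count, formula size and number of offline operations are $(nq)^{O(d)}$, where $d=\mathcal O\big(r^{-2}\log(M/(\epsilon\delta))\big)$.

*Proof.* The plan $W\bar f(x)$ is an average of plans $f(x')$ with $\|x-x'\|_\infty\le r$. By convexity, every plan within $\epsilon$ of it belongs to $\mathcal U(x)$.

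In the proof of Theorem 3, the bound for $\xi\notin\Xi$ and Part III with $\Xi^*=\Xi$ use only $|f_j|\le1$. They show that, with probability at least $1-\beta$, we have $\|W\bar f-h\|_\infty\le\epsilon$ outside a volume $\delta$. The closed-loop argument is unchanged. ∎

## VI. Conclusion

Consider MPC laws on the unit cube that are $L$-Lipschitz in the infinity norm, and let $K=(L/\epsilon)\log(M/\delta)\le n$. The logarithm of the number of samples needed for accuracy $\epsilon$ outside a volume $\delta$ lies between $\Omega(K)$ and $\mathcal O(K\log K)+\log\log(2n)$. For this class, the ratio of sensitivity to robustness margin, multiplied by $\log(M/\delta)$, takes the place of the state dimension in the exponent. The lower bound also marks a limit: when $L/\epsilon$ is large, no black-box method avoids a large sample count in the worst case.

Two gaps remain. The factor $\log K$ comes from Lemma 1 and is of the same kind as the logarithmic loss in [14]. In addition, the formulas constructed here have quasi-polynomial size in $M/\delta$. We do not know whether their size and construction time can match the nearly polynomial number of samples.

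## Appendix: Proof of Lemma 1

For a set $A$ of bits and $S\subseteq A$, let $c_S^A$ be the Fourier coefficient at $S$ of $\rho$ viewed as a function of the bits in $A$. It is a function of the remaining bits. For disjoint $A$ and $B$, define

$$
H(A)=\mathbb E\sum_{\emptyset\ne S\subseteq A}\varphi\big((c^A_S)^2\big),
$$

$$
w(A)=\sum_S|S\cap A|\,\hat\rho(S)^2,\qquad w(A,B)=\sum_S|S\cap A|\,|S\cap B|\,\hat\rho(S)^2.
$$

We must bound $H(\{1,\dots,D\})$. For single bits, $\varphi(t^2)\le|t|$ gives

$$
\sum_iH(\{i\})=\sum_i\mathbb E\varphi\big((\Delta_i\rho)^2\big)\le I. \tag{8}
$$

Part I bounds the cost of splitting a set in two. Part II sums this cost over a random sequence of splits.

*Part I.* Let $\psi(A,B)=\min\{w(A),\sqrt{w(A)w(A,B)}\}$. We claim that

$$
H(A\cup B)\le H(A)+H(B)+4\psi(A,B)+4\psi(B,A). \tag{9}
$$

Fix the bits outside $A\cup B$. For $S\subseteq A$ and $R\subseteq B$, let $p_{SR}$ be the squared coefficient of the restricted function at $S\cup R$. These numbers sum to at most $1$. Put

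$$v_S=\sum_{R\ne\emptyset}p_{SR},\qquad v'_R=\sum_{S\ne\emptyset}p_{SR}.$$

Subadditivity of entropy, applied to an array of total mass at most $1$, gives

$$
\sum_{S,R\ne\emptyset}\varphi(p_{SR})\le\sum_{S\ne\emptyset}\varphi(v_S)+\sum_{R\ne\emptyset}\varphi(v'_R).
$$

The sum defining $H(A\cup B)$ is therefore at most

$$
\sum_{S\ne\emptyset}\big[\varphi(p_{S\emptyset})+\varphi(v_S)\big]+\sum_{R\ne\emptyset}\big[\varphi(p_{\emptyset R})+\varphi(v'_R)\big]. \tag{10}
$$

From $\log(1+t)\le\sqrt t$, we get $\varphi(a)+\varphi(b)\le\varphi(a+b)+2\sqrt{ab}$. By Parseval's identity, $p_{S\emptyset}+v_S=\mathbb E_B(c^A_S)^2$, where $\mathbb E_B$ averages over the bits in $B$. Applying (2) to $c^A_S$ yields

$$
\varphi(p_{S\emptyset})+\varphi(v_S)\le\mathbb E_B\,\varphi\big((c_S^A)^2\big)+2\sum_R|R|\,p_{SR}+2\sqrt{p_{S\emptyset}v_S}.
$$

Sum over $S\ne\emptyset$ and average over the fixed bits. The first term becomes $H(A)$. The second is at most $2\min\{w(B),w(A,B)\}\le2\psi(B,A)$. For the third, note that

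$$
\mathbb E\sum_{S\ne\emptyset}p_{S\emptyset}\le w(A),\qquad\mathbb E\sum_{S\ne\emptyset}v_S\le\min\{w(A),w(A,B)\}.
$$

The Cauchy–Schwarz inequality thus bounds it by $2\psi(A,B)$. The second sum in (10) is symmetric, which proves (9).

*Part II.* Start with the set of all bits. At each level $j=1,2,\dots$, split every current set in two by tossing an independent fair coin for each element. Almost surely, all sets have at most one element after finitely many levels.

At any level, the values $w(A)$ of the sets sum to $\sum_i\mathbb E(\Delta_i\rho)^2\le I$. Let $Q_j$ be the sum of $w(A,B)$ over the ordered pairs $(A,B)$ produced by the splits at level $j$. Two distinct bits are first separated at level $j$ with probability $2^{-j}$, so

$$
\mathbb EQ_j\le2^{-j}\sum_S|S|^2\hat\rho(S)^2\le2^{-j}kI.
$$

By the Cauchy–Schwarz inequality, the extra terms in (9) at level $j$ sum to at most $4\min\{I,\sqrt{IQ_j}\}$. Their expectation is at most $4I\min\{1,\sqrt{k2^{-j}}\}$. Summing over $j$ and adding (8) gives

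$$
H(\{1,\dots,D\})\le I+4I(\log_2k+4).\qquad∎
$$

## References

[1] A. Tokmak, C. Fiedler, M. N. Zeilinger, S. Trimpe, and J. Köhler, "Automatic nonlinear MPC approximation with closed-loop guarantees," *IEEE Trans. Autom. Control*; arXiv preprint, Dec. 2023.

[2] J. B. Rawlings, D. Q. Mayne, and M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill, 2017.

[3] M. Hertneck, J. Köhler, S. Trimpe, and F. Allgöwer, "Learning an approximate model predictive controller with guarantees," *IEEE Control Syst. Lett.*, vol. 2, no. 3, 2018.

[4] M. Canale, L. Fagiano, and M. Milanese, "Set membership approximation theory for fast implementation of model predictive control laws," *Automatica*, vol. 45, no. 1, 2009.

[5] S. Ganguly and D. Chatterjee, "Explicit feedback synthesis driven by quasi-interpolation for nonlinear model predictive control," *IEEE Trans. Autom. Control*, vol. 70, no. 7, 2025.

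[6] H. Alsmeier, M. Pfefferkorn, and R. Findeisen, "Certified neural approximation of robust nonlinear model predictive control," arXiv:2610.29559, 2026.

[7] A. Castellano, S. Pan, and E. Mallada, "Data-driven acceleration of MPC with guarantees," arXiv:2511.13588, 2025.

[8] T. Wenzel, A. Tokmak, and C. Fiedler, "Reliable sampling-based RKHS norm estimation via superconvergence," arXiv:2605.20091, 2026.

[9] H. Hose, J. Köhler, M. N. Zeilinger, and S. Trimpe, "Approximate non-linear model predictive control with safety-augmented neural networks," arXiv:2304.09575, 2023.

[10] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, no. 3, 1999.

[11] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, 1998.

[12] T. Austin, "On the failure of concentration for the $\ell^\infty$-ball," *Israel J. Math.*, vol. 211, 2016.

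[13] I. Dinur, E. Friedgut, and O. Regev, "Independent sets in graph powers are almost contained in juntas," *Geom. Funct. Anal.*, vol. 18, 2008.

[14] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, and M. Safra, "Towards a proof of the Fourier-entropy conjecture?" *Geom. Funct. Anal.*, vol. 30, 2020.

[15] P. Bizeul and B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv:2509.10355, 2025.

[16] J. Lange, C. Marcussen, and A. Vasilyan, "Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions," arXiv:2611.27700, 2026.

[17] N. Linial, Y. Mansour, and N. Nisan, "Constant depth circuits, Fourier transform, and learnability," *J. ACM*, vol. 40, no. 3, 1993.

[18] A. Eskenazis and P. Ivanisvili, "Learning low-degree functions from a logarithmic number of random queries," in *Proc. STOC*, 2022.

[19] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theor. Comput. Sci.*, vol. 86, 1991. (Algorithm 1 follows their reduction of learning to a finite cover.)

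[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[21] A. A. Razborov, "Quantum communication complexity of symmetric predicates," *Izv. Math.*, vol. 67, no. 1, 2003.

[22] N. Linial and A. Shraibman, "Lower bounds in communication complexity based on factorization norms," *Random Struct. Algorithms*, vol. 34, no. 3, 2009.
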